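\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\AAA}{\mathbb A}
\newcommand{\cO}{\mathcal O}
\newcommand{\Eu}{\operatorname{Eu}}
\newcommand{\reg}{\mathrm{reg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Algebraic degree of semi-infinite programming]
{The algebraic degree of semi-infinite polynomial programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exact solutions of semi-infinite polynomial programming (SIPP) problems with algebraically independent coefficients. For every semialgebraic index set defined over the real algebraic numbers, we express the algebraic degree of a local minimizer through the polar degrees of a cone, and prove that its Galois group is the full symmetric group. Next we suppose that the index set has smooth faces and that the degree $e$ in the index variables is at least $2n+1$, where $n$ is the number of decision variables. The algebraic degree is then a polynomial in $e$ determined by the active constraints and by the faces of the active indices. We compute it for any number of active indices on an interval or on a smooth surface. Finally, for compact index sets with smooth faces and large $e$, we show that a minimizer with two interior active indices cannot be reached by solving finitely many subproblems of the sizes used in exchange methods.
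\end{abstract}
\maketitle

\section{Introduction}
We are concerned with the \emph{semi-infinite polynomial programming} (SIPP) problem
\[
(P):\left\{
\begin{aligned}
\min_{x\in\RR^n}&\ f(x)\\
\text{s.t.}&\ \theta_1(x)\ge0,\ldots,\theta_m(x)\ge0,\\
&\ g(x,u)\ge0,\ \forall\,u\in U.
\end{aligned}\right.
\]
The polynomials $f,\theta_1,\ldots,\theta_m$ have positive degrees $d_0,d_1,\ldots,d_m$. The polynomial $g$ has degree $d\ge1$ in $x$ and degree $e$ in $u$. The index set $U\subseteq\RR^p$ is semialgebraic and defined over the real algebraic numbers.

The standard approach to $(P)$ is the exchange method \cite{BF,HK}. It alternates between a master problem in $x$, with finitely many constraints, and a lower level problem in $u$. Wang and Guo \cite{WG} solve both subproblems globally by semidefinite relaxations, and treat noncompact $U$ by homogenization. Their convergence theorem has two alternatives: the method stops at an exact solution, or it approaches the solutions in the limit. Later methods use stronger master problems \cite{SK,HN}. It is natural to ask what kind of number the exact solution is, and whether any method of this sort can reach it.

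For finitely many constraints, the first question is answered by the \emph{algebraic degree}, the degree of a generic solution over the field of the data. Nie and Ranestad \cite{NR} found it for polynomial optimization. Nie, Ranestad and Sturmfels \cite{NRS} and von Bothmer and Ranestad \cite{BR} found it for semidefinite programming, and \cite{NRT} treats Nash equilibrium problems. We know of no such result for SIPP. The new difficulty is that the active indices are unknowns which may collide. The optimality system therefore has spurious components, and B\'ezout's theorem does not count its solutions.

In this paper we first show that, for algebraically independent data, every local minimizer has degree
\begin{equation}\label{eq:main}
\Delta(Y,I):=[z^n]\ \frac{1}{1-(d_0-1)z}\ \delta_Y\!\left(\frac{dz}{1-(d-1)z}\right)\prod_{i\in I}\frac{d_iz}{1-(d_i-1)z},
\end{equation}
and that its Galois group is the full symmetric group (Theorem \ref{th:general}). Here $I$ is the set of active $\theta_i$, the cone $Y$ belongs to a finite list depending only on $U$ and $e$, and $\delta_Y(t)$ is the generating polynomial of its polar degrees. No compactness or closedness at $\infty$ is needed. The case $\delta_Y=1$ is the formula of \cite{NR}. When $U$ has smooth faces and $e\ge2n+1$, we identify $Y$ from the active indices. If their faces have dimensions $p_1,\ldots,p_k$, the algebraic degree is a polynomial in $e$ of degree $p_1+\cdots+p_k$ (Theorem \ref{th:regular}). We compute it for every $k$ on intervals and on smooth surfaces (Proposition \ref{prop:interval} and Theorem \ref{th:surface}). The surface formula has as its two extreme cases the numbers of nodal curves studied by G\"ottsche \cite{Go} and the degrees of secant varieties studied by Lehn \cite{Le}. For several active indices on faces of dimension at least three, or on faces of different positive dimensions, we give an integral formula and the leading term, but no closed form.

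These results also answer the second question for compact $U$ with smooth faces and large $e$. To reach the minimizer exactly by finitely many polynomial optimization problems of degree $O(e)$, one must solve a problem in at least $p_1+\cdots+p_k$ variables, or one of unbounded size in some other sense made precise in Corollary \ref{cor:exchange}. In particular, with two interior active indices, no way of combining master and lower level problems terminates at the solution.

Several ideas come from earlier work. For $d=1$, formulas like \eqref{eq:main} appear in \cite{DHOST,KKS}. Multiply tangent hyperplanes describe convex hulls in \cite{RS}. Tangencies are counted by tautological integrals in \cite{Go,Re}. Our surface formula extends the method of Kool, Shende and Thomas \cite{KST} from the degree of a Severi variety to all its polar degrees. The key fact on conormal varieties used there is essentially contained in \cite{FGS,Sh,MS}; we include a direct proof. Galois obstructions to exact computation go back to \cite{Ba,BDEG}.

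Section \ref{sec:crit} counts critical points under a conic constraint and finds their monodromy. Sections \ref{sec:general} and \ref{sec:regular} treat SIPP with arbitrary and with regular $U$. Section \ref{sec:exchange} gives the application to exchange methods.

\vspace{8pt}\noindent{\bf Notation.} The field of real algebraic numbers is $\AAA$. The symbol $[z^n]$ extracts the coefficient of $z^n$. Varieties are complex, $Y_\reg$ is the smooth locus of $Y$, and \emph{generic} means outside a proper algebraic subset. A subset of $V\times V^*$ is \emph{biconic} if it is stable under scaling each factor. We write $c(E)$ for the total Chern class and $\chi$ for the Euler characteristic.

\section{Critical points for polynomial optimization}\label{sec:crit}
Let $V$ be a complex vector space of dimension $M$, and let $Y\subseteq V$ be an irreducible closed cone. Its \emph{conormal variety} $C(Y)\subseteq V\times V^*$ is the closure of
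\[
\{(v,\mu)\mid v\in Y_\reg,\ \mu(T_vY)=0\}.
\]
It is irreducible, biconic and of dimension $M$. Given line bundles $A,A'$ on a smooth variety, it defines a subvariety of the total space of $(V\otimes A)\oplus(V^*\otimes A')$, of class
\begin{equation}\label{eq:class}
\sum_{j=0}^M\delta_j\,c_1(A)^jc_1(A')^{M-j}.
\end{equation}
The integers $\delta_j\ge0$ form the multidegree of $C(Y)$ \cite[Chapter 8]{MiSt}. They are the \emph{polar degrees} of $Y$, and we put $\delta_Y(t)=\sum_j\delta_jt^j$.

\subsection{The number of critical points}
Take $I=\{1,\ldots,r\}$. The \emph{data} are $f$, $\theta=(\theta_1,\ldots,\theta_r)$, and a polynomial map $G:\CC^n\to V$ of degree $d$. Put
\[
Z=\{x\in\CC^n\mid G(x)\in Y_\reg,\ \theta(x)=0\}.
\]
Consider the following system in $x$ and $(\lambda,\mu,\nu)\ne0$:
\begin{equation}\label{eq:FJ}
(G(x),\mu)\in C(Y),\quad\theta(x)=0,\quad
\lambda\nabla f=\nabla\langle\mu,G\rangle+\sum_i\nu_i\nabla\theta_i.
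\end{equation}

\begin{prop}\label{prop:count}
Let $C'\subsetneq C(Y)$ be closed and biconic. For generic data:
\begin{enumerate}
\item[(a)] every solution of \eqref{eq:FJ} has $\lambda\ne0$, $G(x)\in Y_\reg$ and $(G(x),\mu)\notin C'$;
\item[(b)] $Z$ is smooth, and $f|_Z$ has exactly $\Delta(Y,I)$ critical points, which are nondegenerate and have distinct values.
\end{enumerate}
\end{prop}
\begin{proof}
Homogenize the data with a variable $x_0$, keeping only the derivatives in $x_1,\ldots,x_n$ in \eqref{eq:FJ}. Let $T$ be the bundle of lines in
\[
\cO(1-d_0)\oplus\bigl(V^*\otimes\cO(1-d)\bigr)\oplus\bigoplus_i\cO(1-d_i)
\]
over $\PP^n$, with fiber coordinates $(\lambda,\mu,\nu)$. Then \eqref{eq:FJ} defines a closed subscheme of $T$.

The points $(x,\lambda,\mu,\nu,v)$ over $T$ with $(v,\mu)\in C(Y)$ form an irreducible variety $\mathcal A$ of dimension $n+M+r$. At such a point, the equations $G(x)=v$, $\theta(x)=0$ and the $n$ gradient equations are $n+M+r$ affine conditions on the data. They are independent if $x_0\ne0$, since values and gradients at $x$ are arbitrary. They are also independent if $\lambda\ne0$, since $\nabla f(x)$ is arbitrary even when $x_0=0$. On the locus $x_0=\lambda=0$, which has codimension two in $\mathcal A$, Euler's identity lowers their rank by at most one.

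Hence, over any proper closed subset of $\mathcal A$, the incidence variety has smaller dimension than the data space. For generic data, all solutions thus satisfy $x_0\ne0$ and (a). There the incidence variety is smooth, of the dimension of the data space. By generic smoothness the solutions are finite in number and reduced. The absence of solutions with $\lambda=0$ says that $(G,\theta)$ is transversal to $Y_\reg\times\{0\}$. So $Z$ is smooth, and the solutions correspond bijectively to the critical points of $f|_Z$, which are nondegenerate.

Let $H$ be the hyperplane class of $\PP^n$ and $w=c_1(\cO_T(1))$. By \eqref{eq:class}, the number of solutions is
\[
\int_Tw^n\prod_i(d_iH)\ \sum_j\delta_j(dH)^j\bigl(w-(d-1)H\bigr)^{M-j}.
\]
The last factor is the class of the subbundle on which $M-j$ coordinates of $\mu$ vanish. The push-forward of $w^n$ from this subbundle to $\PP^n$ is the part of degree $n-j-r$ of
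\[
\bigl(1-(d_0-1)H\bigr)^{-1}\bigl(1-(d-1)H\bigr)^{-j}\prod_i\bigl(1-(d_i-1)H\bigr)^{-1}.
\]
This gives \eqref{eq:main}. Finally, the gradient of a critical value with respect to the linear coefficients of $f$ is the critical point itself. So two critical values cannot agree identically.
\end{proof}

Taking $d=d_0=1$ and $I=\emptyset$, we see that $\delta_j$ counts the critical points of a generic linear function on the intersection of $Y_\reg$ with a generic affine $j$-plane.

\subsection{The monodromy group}
We use the uniform position theorem \cite[Chapter III]{ACGH}: the monodromy group of the intersection of an irreducible projective variety with a generic linear space of complementary dimension is the full symmetric group.

\begin{theorem}\label{th:mon}
As the data vary, the monodromy group of the $\Delta=\Delta(Y,I)$ critical points is the symmetric group $S_\Delta$.
\end{theorem}
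\begin{proof}
Assume $\Delta\ge2$ and put $s=\dim Z$. The graph of $G|_Z$ is cut out of $\CC^n\times Y_\reg$ by $v=G(x)$ and $\theta(x)=0$. After multiplication by a generic matrix, the first $M$ equations are generic members of the linear system spanned by the coordinates of $v$ and the monomials in $x$ of degree at most $d$. So $Z$ arises from an irreducible variety by successive generic hyperplane sections in suitable embeddings. If $s=0$, uniform position applies to the last section. From now on let $s\ge1$. Then $Z$ is irreducible by Bertini's theorem.

Suppose $d_0=1$. Projective changes of coordinates act on the homogenized data, so $f$ and $x_0$ span a generic pencil of hyperplanes for the closure $\bar Z\subseteq\PP^n$. By biduality, the critical points correspond to the points where this line meets the dual variety of $\bar Z$. The dual variety is irreducible, and uniform position applies again.

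Suppose $d_0\ge2$, and vary only $f$. Its gradients at two distinct points can be prescribed independently. So the triples $(x,x',f)$, with $x\ne x'$ both critical for $f|_Z$, form a vector bundle over an irreducible variety. Hence the monodromy group is $2$-transitive, and it suffices to find a transposition.

First let $\bar Z$ be nonlinear. We may regard $x_1,\ldots,x_s$ as generic linear forms. Take generic univariate polynomials $\varphi_1,\ldots,\varphi_s$ of degree $d_0$, let $R_i$ be the set of roots of $\varphi_i'$, and put
\[
f_\eta=\varphi_1(x_1)+\eta\,\varphi_2(x_2)+\cdots+\eta^{s-1}\varphi_s(x_s).
\]
For $a\in R_1\times\cdots\times R_i$, let $Z_a=Z\cap\{x_1=a_1,\ldots,x_i=a_i\}$. For $0\le i<s$, call the critical points of $x_{i+1}$ on the slices $Z_a$ the points of \emph{level} $i$. The points of level $s$ are all points of the finite slices. Each slice is a generic instance in $n-i$ variables. Write $\Delta_j^{\rm lin}$ for \eqref{eq:main} with $n=j$ and $d_0=1$. The total number of points of all levels is
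\[
\sum_{i=0}^s(d_0-1)^i\Delta^{\rm lin}_{n-i}=\Delta.
\]
They are distinct, because $\varphi_{i+1}'(x_{i+1})\ne0$ at a point of level $i<s$.

Near a point of level $i$, take local coordinates $(x_1,\ldots,x_i,y)$ on $Z$. After division by powers of $\eta$, the critical equations of $f_\eta$ read
\[
\varphi_l'(x_l)+O(\eta)=0\quad(l\le i),\qquad
\partial_y\varphi_{i+1}(x_{i+1})+O(\eta)=0,
\]
the second group being absent for $i=s$. At $\eta=0$ their Jacobian is block triangular and invertible. So, for small $\eta\ne0$, each of the $\Delta$ points gives a nondegenerate critical point of $f_\eta$. This holds uniformly along compact loops of the $\varphi_i$ on which the points stay distinct and nondegenerate. Every generic polynomial near $f_\eta$ has just these $\Delta$ critical points, slightly moved. Thus the permutation induced by such a loop lies in the monodromy group.

Let $\Gamma$ be the union of the one-dimensional slices. They have degree $\deg\bar Z\ge2$, so the generic linear form $x_s$ has a critical point on $\Gamma$. The map $x_s$ is finite on the affine closure of $\Gamma$. Its critical values differ from each other and from its values at the finitely many added points, by the gradient argument in Proposition \ref{prop:count}. Move one root of $\varphi_s'$ around one critical value. This interchanges two points of level $s$ and fixes all other points.

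If $\bar Z$ is linear, then $\Delta=(d_0-1)^s$ and $d_0\ge3$. In $f_\eta$ replace $\varphi_s(x_s)$ by $\varphi_s(x_s)+(b+\ell)x_s$, where $\ell$ is a generic linear form in $x_1,\ldots,x_{s-1}$. The limit points are given by $x_l\in R_l$ for $l<s$ and $\varphi_s'(x_s)=-b-\ell$. A loop of $b$ around one branch point gives a transposition.
\end{proof}

\section{SIPP with arbitrary set $U$}\label{sec:general}
Let $V_\RR$ be a finite-dimensional space of polynomials in $u$ with a basis over $\AAA$, and let $V$ be its complexification. Usually $V_\RR$ consists of all polynomials of degree at most $e$. We view $g$ as the map $G:x\mapsto g(x,\cdot)\in V_\RR$. The data of $(P)$ are \emph{independent} if all coefficients of $f$, $G$ and the $\theta_i$ are algebraically independent over $\QQ$. Almost all real data are independent. Let $K$ be the field they generate over $\AAA$.

\begin{theorem}\label{th:general}
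There is a finite list of irreducible cones $Y\subseteq V$ defined over $\AAA$, depending only on $U$ and $V_\RR$, with the following property. Let the data be independent, let $x^*$ be a local minimizer of $(P)$, and let $I=\{i\mid\theta_i(x^*)=0\}$. Then $x^*$ solves \eqref{eq:FJ} for some $Y$ in the list.

Moreover, whenever $x^*$ solves \eqref{eq:FJ} for an irreducible cone $Y$ defined over $\AAA$, the field $K(x^*)$ equals $K(f(x^*))$, it has degree $\Delta(Y,I)$ over $K$, and its Galois closure has group $S_{\Delta(Y,I)}$.
\end{theorem}
\begin{proof}
The cone $\{v\in V_\RR\mid v\ge0\text{ on }U\}$ is semialgebraic over $\AAA$. Partition it into finitely many connected Nash submanifolds, defined over $\AAA$ and stable under positive scaling. The Zariski closure $Y$ of such a stratum $\Sigma$ is an irreducible cone of the same dimension \cite[Chapter 8]{BCR}. These cones form the list.

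Let $G(x^*)\in\Sigma$. Near $x^*$, the set $\{G\in\Sigma,\ \theta_I=0\}$ is feasible. The Lagrange multiplier rule gives $(\lambda,\mu,\nu)\ne0$ satisfying the gradient equation, with $\mu$ conormal to $\Sigma$. Here $\lambda=0$ is allowed in case transversality fails. Since $Y_\reg$ meets $\Sigma$ in a dense subset, the conormal bundle of $\Sigma$ lies in $C(Y)$. So $x^*$ solves \eqref{eq:FJ}.

The exceptional data in Proposition \ref{prop:count} lie in a proper subvariety defined over $\AAA$, which independent data avoid. So $x^*$ is one of the $\Delta(Y,I)$ critical points. Their Galois group over $K$ contains the monodromy group \cite{Ha}, which is symmetric by Theorem \ref{th:mon}. The critical values are distinct, so $f(x^*)$ generates $K(x^*)$.
\end{proof}

\begin{remark}
The cones in the list are defined over a number field. By Hilbert's irreducibility theorem, the same conclusions hold over that field for rational data outside a thin set.
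\end{remark}

\begin{exm}[PMI problems]
As in \cite[Section 3.3]{WG}, a polynomial matrix inequality $G(x)\succeq0$ is a SIPP constraint with $g=u^TG(x)u$. Here $V_\RR$ is the space of symmetric $p\times p$ matrices, and we may stratify by rank. If $G(x^*)$ has rank $r$, then $\delta_j$ is the algebraic degree $\delta(j,p,r)$ of semidefinite programming from \cite{NRS}, for which \cite{BR} gives a formula. So \eqref{eq:main} gives the algebraic degree of PMI problems of all degrees.
\end{exm}

\section{SIPP with regular set $U$}\label{sec:regular}
In this section $V$ is the space of all forms of degree $e$ in $(u_0,u)$, and $\bar U$ is the closure of $U$ in real projective space. If $U$ is unbounded we assume that $e$ is even. As in \cite[Proposition 4.2]{WG}, the constraint then says that the form $G(x)$ is nonnegative on $\bar U$. Its zeros in $\bar U$ are the \emph{active indices}.

\begin{defi}
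The set $U$ is \emph{regular} if $\bar U$ is a finite disjoint union of \emph{faces}, each of which is an open subset of the real points of a smooth irreducible variety $W\subseteq\PP^p$ defined over $\AAA$.
\end{defi}

Balls, spheres, polytopes and $\RR^p$ are regular.

\subsection{Active indices}
A \emph{type} is a list $\tau=(W_1,\ldots,W_k)$ of varieties of faces, in which no point is repeated. Let $p_i=\dim W_i$ and $p_\tau=\sum_ip_i$. Let $a_\tau$ be the number of permutations preserving the list. For distinct points $u_i\in W_i$, consider the pairs $(v,\mu)$ with
\begin{equation}\label{eq:tangent}
v(u_i)=0,\quad dv|_{T_{u_i}W_i}=0\quad(1\le i\le k),\qquad
\mu=\sum_i\lambda_i\,\mathrm{ev}_{u_i},
\end{equation}
where $\mathrm{ev}_{u}$ denotes evaluation at $u$. Let $C_\tau$ be the closure of the set of all these pairs, and let $Y_\tau$ be its projection to $V$.

Let $S_1$ be the reduced scheme $\{u_1,\ldots,u_k\}$, and let $S_2$ be the union of the first order neighborhoods of the $u_i$ in the $W_i$. Resolving the maps to the Hilbert schemes, we get a smooth projective $B$, with a birational morphism to $\prod_iW_i$, over which $S_1$ and $S_2$ extend to flat families. Let $E_1,E_2$ be the vector bundles on $B$ with fibers $H^0(S_1,\cO(e))$ and $H^0(S_2,\cO(e))$. Their ranks are $k$ and $k+p_\tau$.

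\begin{prop}\label{prop:integral}
Let $e\ge2k-1$. Then $C_\tau=C(Y_\tau)$, and
\begin{equation}\label{eq:integral}
\delta_{Y_\tau}(t)=\frac{t^k}{a_\tau}\int_B\frac{c(E_2)}{\sum_i(-t)^ic_i(E_1)}.
\end{equation}
This is a polynomial in $e$ of degree $p_\tau$, with leading coefficient
\begin{equation}\label{eq:lead}
\frac1{a_\tau}\prod_{i=1}^k\deg(W_i)\bigl((1+t)^{p_i+1}-1\bigr).
\end{equation}
\end{prop}
\begin{proof}
Let $\Gamma_i\subseteq B\times\PP^p$ be the graph of $u_i$. The product of the squares of the ideals of the $\Gamma_i$ annihilates $\cO_{S_1}$ and $\cO_{S_2}$ over a dense open subset of $B$, hence everywhere by flatness. So every fiber lies in a union of fat points of total multiplicity $2k$. Such a union imposes independent conditions on forms of degree at least $2k-1$. Thus $V\to E_1$ and $V\to E_2$ are surjective.

The bundle $\ker(V\to E_2)\oplus E_1^*$ has total dimension $M$ and maps properly onto $C_\tau$. Evaluations at $2k$ distinct points are linearly independent, so $\mu$ determines its support, and this map has degree $a_\tau$. Differentiating $v(u_i)=0$ along a curve of solutions of \eqref{eq:tangent} gives $\dot v(u_i)=0$, hence $\mu(\dot v)=0$. So $C_\tau\subseteq C(Y_\tau)$, and equality follows from the dimensions.

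Inside $B\times V\times V^*$, our bundle is the zero locus of the tautological sections of $E_2$ and $V^*/E_1^*$. Pushing forward its class and comparing with \eqref{eq:class} gives
\[
a_\tau\delta_j=\int_Bc_{k+p_\tau-j}(E_2)\,c_{j-k}(V^*/E_1^*),
\]
which is \eqref{eq:integral}.

Each $\cO_{S_l}$ has a finite filtration whose quotients are coherent sheaves on single graphs $\Gamma_i\cong B$. So in $K$-theory $E_l=\sum_i\alpha_{li}\otimes u_i^*\cO(e)$, where $\alpha_{1i}$ and $\alpha_{2i}$ have ranks $1$ and $p_i+1$ and do not depend on $e$. It follows that $c_j(E_l)$ is a polynomial in $e$ of degree at most $j$, with the same coefficient of $e^j$ as if the $\alpha_{li}$ were trivial. The coefficient of $e^{p_\tau}$ in \eqref{eq:integral} is therefore
\[
\frac1{a_\tau}\prod_i\int_{W_i}\frac{t(1+H)^{p_i+1}}{1-tH},
\]
where $H$ is the hyperplane class. This equals \eqref{eq:lead}.
\end{proof}

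\begin{theorem}\label{th:regular}
Let $U$ be regular, let $e\ge2n+1$, and let the data be independent. A local minimizer $x^*$ of $(P)$ has $k\le n-|I|$ active indices, where $I=\{i\mid\theta_i(x^*)=0\}$. If $\tau$ is the type of their faces, then $x^*$ has degree $\Delta(Y_\tau,I)$ over $K$, and its Galois group is the full symmetric group. This degree is a polynomial in $e$ of degree exactly $p_\tau$.
\end{theorem}
\begin{proof}
By the Fritz John conditions \cite{HK} and Carath\'eodory's theorem, the gradient equation in \eqref{eq:FJ} holds with $\mu=\sum_{i=1}^k\lambda_i\mathrm{ev}_{u_i}$, where $k\le n+1$, the $u_i$ are distinct active indices, and $\lambda_i>0$. Each $u_i$ is a zero minimum of $G(x^*)$ on its face, so \eqref{eq:tangent} holds. Let $\tau$ be the type of these $k$ faces. Since $e\ge2k-1$, the point $x^*$ solves \eqref{eq:FJ} for $Y_\tau$, and Theorem \ref{th:general} applies.

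In particular $\Delta(Y_\tau,I)>0$. As $t^k$ divides $\delta_{Y_\tau}$, this forces $k+|I|\le n$, so $e\ge2k+1$. A further active index on a face of dimension $p'$ would add $p'$ parameters and $p'+1$ independent conditions to \eqref{eq:tangent}. The pairs $(v,\mu)$ admitting such an index lie in a proper closed biconic subset of $C_\tau$, and Proposition \ref{prop:count}(a) excludes them. So $u_1,\ldots,u_k$ are all the active indices.

Finally, \eqref{eq:main} is a combination of the $\delta_j$ with nonnegative coefficients independent of $e$. By \eqref{eq:integral}, $\delta_j=0$ unless $k\le j\le k+p_\tau$. For $j$ in this range, $\delta_j$ has degree exactly $p_\tau$ in $e$, with positive leading coefficient, by \eqref{eq:lead}.
\end{proof}

For one active index on $W=\PP^p$, the bundle $E_2$ is $\cO(e-1)^{p+1}$, and
\[
\delta_j=\binom{p+1}{j}(e-1)^{p+1-j}e^{j-1}\qquad(j\ge1).
\]
The next result shows that the interior types really occur.

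\begin{prop}\label{prop:occur}
Suppose that $U$ is regular and has a face with variety $\PP^p$. Let $\tau$ consist of $k\ge1$ copies of $\PP^p$, with $e\ge2k$ and $\Delta(Y_\tau,\emptyset)>0$. Then, for a nonempty open set of data, $(P)$ has a local minimizer of type $\tau$ with $I=\emptyset$. If $d=d_0=1$, it is a global minimizer.
\end{prop}
\begin{proof}
Consider the tuples $(\text{data},x,u_i,\lambda_i)$ that satisfy \eqref{eq:tangent} for $v=G(x)$ and make $x$ critical for $\mathcal L=f-\sum_i\lambda_ig(\cdot,u_i)$. They form a smooth irreducible variety, which is generically finite and dominant over the data space. On its real points impose the following open conditions: the $u_i$ lie in the given face; $\lambda_i>0$ and $\theta_j(x)>0$; the form $G(x)$ has nondegenerate minima at the $u_i$ and is positive on the rest of $\bar U$; and, unless $d=d_0=1$, the Hessian of $\mathcal L$ at $x$ is positive definite.

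These conditions can be met. Take for $G(x)$ a product of $k$ positive semidefinite quadrics, each with a single zero $u_i$, and a form positive on $\bar U$. The derivatives in $x$ can be chosen freely. The image of this open set in the data space therefore has interior points. Since $\mathcal L\le f$ on the feasible set, with equality at $x$, the point $x$ is a local minimizer. If $d=d_0=1$, then $\mathcal L$ is constant and $x$ is a global minimizer.
\end{proof}

\subsection{Intervals}
\begin{prop}\label{prop:interval}
Let $U$ be an interval. Let $\tau$ consist of $l$ interior indices and $b$ endpoints, and let $e\ge2(l+b)-1$. The polar degrees of $Y_\tau$ are
\[
\delta_j=2^{2l+b-j}\binom{e-j}{2l+b-j}\binom{e+1-l-b}{j-l-b},\qquad l+b\le j\le2l+b.
\]
\end{prop}
\begin{proof}
The bundles descend to $\operatorname{Sym}^l\PP^1=\PP^l$, which absorbs the factor $a_\tau=l!$. The kernels of $V\to E_1$ and $V\to E_2$ consist of the multiples of the equations of $S_1$ and $S_2$. They are $\cO(-1)^{e+1-l-b}$ and $\cO(-2)^{e+1-2l-b}$. So \eqref{eq:integral} equals
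\[
t^{l+b}\,[h^l]\ (1+th)^{e+1-l-b}(1-2h)^{-(e+1-2l-b)}.\qedhere
\]
\end{proof}

For $b=0$ and $j=l$ this is the classical degree $2^l\binom{e-l}{l}$ of the locus of binary forms with $l$ double roots.

\subsection{Surfaces}
Let $W\subseteq\PP^p$ be a smooth irreducible surface, let $L=\cO_W(e)$, and put $\gamma=L\cdot(L+K_W)$. Write $Y_k$ for the cone of type $(W,\ldots,W)$ with $k$ entries, and $\delta^{(k)}=\delta_{Y_k}$. This covers $U=\RR^2$, the two-dimensional sphere, and the interior active indices of regular planar sets.

The Hilbert scheme $W^{[m]}$ of subschemes $S\subset W$ of length $m$ is smooth of dimension $2m$. Let $\xi_1,\ldots,\xi_m$ be the Chern roots of the bundle $L^{[m]}$ with fibers $H^0(S,L)$.

\begin{theorem}\label{th:surface}
If $e\ge2\kappa-1$, then modulo $q^{\kappa+1}$,
\begin{equation}\label{eq:surface}
\sum_{k\ge0}\delta^{(k)}(t)\left(\frac{-q}{(1-q)^2}\right)^k
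=(1-q)^{-\gamma}\sum_{m\ge0}q^m\int_{W^{[m]}}c(TW^{[m]})\prod_{a=1}^m\frac{(1+t)\xi_a-t}{(1+t)\xi_a+1}.
\end{equation}
This identity determines $\delta^{(0)},\ldots,\delta^{(\kappa)}$.
\end{theorem}
\begin{proof}
The coefficients of $q^0,\ldots,q^\kappa$ on both sides are polynomials in $e$, by Proposition \ref{prop:integral} and the Grothendieck--Riemann--Roch theorem. So we may take $e$ as large as we wish. By \eqref{eq:integral} we may then replace $V$ by its quotient $H^0(W,L)$. We use the facts collected in Appendix \ref{app}.

Fix $m\le\kappa$. The set $\mathcal H=\{(v,S)\in V\times W^{[m]}\mid v|_S=0\}$ is a vector bundle over $W^{[m]}$, and its projection $\pi$ to $V$ is proper. Put $F_m(v)=\chi(\pi^{-1}(v))$.

\emph{Step 1. $F_m$ is a combination of the Euler obstructions of $Y_0,\ldots,Y_m$.}
Let $\Sigma$ be a cone whose Euler obstruction occurs in $F_m$. Let $c$ be its codimension, and $v$ a generic point of it. By (A1), each $\mu$ conormal to $\Sigma$ at $v$ annihilates the image of $d\pi$ at some point $(v,S)$. This image consists of the $v'$ with $v'|_S=\sigma(v)$ for some $\sigma\in\operatorname{Hom}(I_S,\cO_S)$. In particular $\mu\in H^0(S,L)^*$. These spaces sweep out a set of dimension at most $3m$, so $c\le3m$.

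By (A3), the curve $\{v=0\}$ is reduced, and it either has exactly $c$ nodes and no other singularities, or has cogenus less than $c$. By Lemma \ref{lem:conductor}, each $\mu$ above annihilates the image of the conductor in $H^0(S,L)$. The sections lying in the conductor form a subspace of $V$ of codimension at most the cogenus. So $c$ is at most the cogenus, and the curve is $c$-nodal. Now each $\mu$ is a combination of evaluations at the nodes contained in $S$, and there are at most $m$ of these. Hence $c\le m$. Since $\Sigma\subseteq Y_c$ and $\dim Y_c\le M-c$, we get $\Sigma=Y_c$.

\emph{Step 2. The coefficients.}
Let $c\le m$, and let $v$ be generic in $Y_c$. A further singular point imposes a further condition, so $v$ has exactly $c$ singular points and $Y_c$ has codimension $c$. By (A3) these points are nodes. They impose independent conditions. So near $v$ the cone $Y_k$ is a union of $\binom ck$ smooth sheets, and $\Eu_{Y_k}(v)=\binom ck$.

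The smooth part of the curve has Euler characteristic $-\gamma$. The subschemes of length $i\ge1$ supported at a node form a space of Euler characteristic $i$ \cite{Ran}. Therefore
\[
F_m(v)=[q^m]\,(1-q)^\gamma\left(1+\frac q{(1-q)^2}\right)^c.
\]
Taking $c=0,\ldots,m$ determines the coefficients in Step 1:
\begin{equation}\label{eq:Fm}
F_m=[q^m]\ (1-q)^\gamma\sum_k\left(\frac q{(1-q)^2}\right)^k\Eu_{Y_k}.
\end{equation}

\emph{Step 3. Integration.}
For a scale invariant constructible function $F$ on $V$, let $\chi_j(F)$ be its Euler integral over a generic $\PP^j\subseteq\PP(V)$. Put
\[
J(F)=(1-y)^2\sum_j\chi_j(F)y^j\pmod{y^M}.
\]
A generic affine $j$-plane in $V$ is identified with $\PP^j\setminus\PP^{j-1}$. So (A2) and the remark after Proposition \ref{prop:count} give
\[
J(\Eu_{Y_k})=(-1)^k\delta^{(k)}(-y).
\]
On the other hand, $\chi_j(F_m)$ is the Euler characteristic of the zero locus of a generic section of $L^{[m]}\boxtimes\cO(1)$ on $W^{[m]}\times\PP^j$. This locus is smooth, so
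\[
\chi_j(F_m)=[\omega^j](1+\omega)^{j+1}D(\omega),\qquad
D(\omega)=\int_{W^{[m]}}c(TW^{[m]})\prod_a\frac{\xi_a+\omega}{1+\xi_a+\omega}.
\]
Since $\sum_jy^j[\omega^j](1+\omega)^{j+1}\omega^i=y^i(1-y)^{-i-2}$, we get $J(F_m)=D(y/(1-y))$. For $y=-t$ this is the $m$-th integral in \eqref{eq:surface}. All polynomials in $t$ that occur have degree at most $3m<M$. Applying $J$ to \eqref{eq:Fm} proves the theorem.
\end{proof}

For $W=\PP^2$, Bott's formula turns each integral in \eqref{eq:surface} into a finite sum over triples of partitions \cite{ES}.

\begin{exm}\label{ex:plane}
For $W=\PP^2$ and $e\ge3$, the terms $m\le2$ give
\begin{align*}
\delta^{(1)}&=3(e-1)^2t+3e(e-1)t^2+e^2t^3,\\
2\delta^{(2)}&=(\delta^{(1)})^2-(42e^2-117e+75)t^2-(106e^2-270e+168)t^3\\
&\quad-(111e^2-249e+138)t^4-(54e^2-102e+48)t^5-(10e^2-15e+6)t^6.
\end{align*}
The coefficient of $t^2$ in $\delta^{(2)}$ is the classical number of binodal curves, and that of $t^6$ is the degree of the secant variety of the Veronese surface. For $e=6$,
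\[
\delta^{(1)}=75t+90t^2+36t^3,\qquad
\delta^{(2)}=2370t^2+5568t^3+5430t^4+2550t^5+510t^6.
\]
Take $U=\RR^2$, $n=2$ and $I=\emptyset$. If $d=d_0=1$, the algebraic degree is $90$ with one active index and $2370$ with two. If $d=d_0=2$, it is $660$ and $9480$.\hfill$\square$
\end{exm}

\section{Application to exchange methods}\label{sec:exchange}
A \emph{subproblem of size} $(N,D)$ minimizes a polynomial in at most $N$ variables subject to any finite number of polynomial inequalities, all of degree at most $D$.

An \emph{exact procedure} starts from the field $K$ and takes finitely many steps. Each step adjoins either a real number transcendental over the current field, or the coordinates of a strict local minimizer of a subproblem with coefficients in the current field. This allows random initial indices, arithmetic, branching, and any rule for choosing the next subproblem. It includes Algorithm 3.1 of \cite{WG} when the subproblems are solved exactly and have finitely many minimizers.

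\begin{lemma}\label{lem:sub}
Let a subproblem of size $(N,D)$ have coefficients in a field $K'\subseteq\RR$. If $z^*$ is a strict local minimizer, then $[K'(z^*):K']\le(2D+1)^N$.
\end{lemma}
\begin{proof}
Let the subproblem be $\min\{h_0\mid h_i\ge0\}$. On a small closed ball around $z^*$, minimize
\[
h_0+\varepsilon^{-1}\sum_{i\ge1}\min(h_i,0)^2+\varepsilon\sum_jz_j^{2D+2}.
\]
The minimizers tend to $z^*$ as $\varepsilon\downarrow0$. Along a subsequence they violate the same set $A$ of constraints, and they solve
\[
\varepsilon\,\partial_jh_0+\sum_{i\in A}\partial_j(h_i^2)+(2D+2)\varepsilon^2z_j^{2D+1}=0\qquad(1\le j\le N).
\]
For each complex $\varepsilon\ne0$ this system has no solutions at infinity, so it has at most $(2D+1)^N$ solutions. The closure of the set of solutions with $\varepsilon\ne0$ is defined over $K'$. Its fiber over $\varepsilon=0$ has at most $(2D+1)^N$ points and contains $z^*$. That fiber contains all conjugates of $z^*$.
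\end{proof}

\begin{theorem}\label{th:exact}
Let the data be independent, and let $x^*$ be a local minimizer of $(P)$ of algebraic degree $\Delta\ge5$. An exact procedure that computes $x^*$ or $f(x^*)$ must solve a subproblem of size $(N,D)$ with $(2D+1)^N\ge\Delta$.
\end{theorem}
\begin{proof}
Suppose it does not. Follow the Galois group of the minimal polynomial of $f(x^*)$ as the field grows. By Theorem \ref{th:general} it is initially $S_\Delta$. A transcendental step does not change it. By Lemma \ref{lem:sub}, any other step replaces it by a subgroup of index less than $\Delta$. The alternating group $A_\Delta$ has no proper subgroup of such index. So the group always contains $A_\Delta$, and $f(x^*)$ never belongs to the current field.
\end{proof}

\begin{cor}\label{cor:exchange}
Fix a regular set $U$, the numbers $n,d,d_0,\ldots,d_m$, and a positive integer $c$. For all sufficiently large $e$ (even, if $U$ is unbounded) and all independent data, the following holds. A local minimizer of type $\tau$ with $p_\tau\ge1$ is not computed by any exact procedure whose subproblems have size $(c,c)$ or $(p_\tau-1,ce)$.
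\end{cor}
\begin{proof}
There are finitely many pairs $(\tau,I)$. By Theorem \ref{th:regular}, $\Delta$ grows like a positive multiple of $e^{p_\tau}$. It eventually exceeds $4$, $(2c+1)^c$ and $(2ce+1)^{p_\tau-1}$.
\end{proof}

Let $U\subseteq\RR^p$ be compact, regular and given by polynomial inequalities over $\AAA$. The master problems of an exchange method have size bounded independently of $e$. For large $e$, the lower level problems have size $(p,e)$. So Corollary \ref{cor:exchange} rules out finite termination at a minimizer with $p_\tau>p$, for instance one with two active indices on faces of dimension $p$. Such minimizers occur on open sets of data by Proposition \ref{prop:occur}.

\begin{exm}
Take $U=\RR^2$, $n=2$, $e=6$, and let $f$, $G$ and the $\theta_i$ be affine in $x$. By Proposition \ref{prop:occur} and Example \ref{ex:plane}, there is an open set of data on which, for independent data, the optimal value has degree $2370$. After the homogenization of \cite{WG}, the lower level problem lives on the sphere in $\RR^3$. All subproblems then have size $(3,6)$, and $13^3=2197<2370$. So no exact procedure built from them finds the optimal value, although the problem is linear in its two variables.\hfill$\square$
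\end{exm}

\appendix
\section{Euler obstructions and conductors}\label{app}
The Euler obstruction $\Eu_\Sigma$ of an irreducible variety $\Sigma\subseteq V$ is a constructible function supported on $\Sigma$. Where $\Sigma$ is locally a union of smooth sheets, it equals the number of sheets. Its formation commutes with generic affine sections. Every constructible function is a unique finite integer combination of Euler obstructions.

The \emph{cogenus} of a reduced curve on a smooth surface is its arithmetic genus minus its geometric genus. It equals the colength of the conductor of the normalization. We use three known facts.

\begin{itemize}
\item[(A1)] Let $\pi:\mathcal H\to V$ be proper, with $\mathcal H$ smooth. If $\Eu_\Sigma$ occurs in the function $v\mapsto\chi(\pi^{-1}(v))$, then every point of $C(\Sigma)$ has the form $(\pi(z),\mu)$ with $\mu\circ d_z\pi=0$. See \cite[Proposition 5.4.4 and Chapter IX]{KS} or \cite{MS}.
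\item[(A2)] Let $\Sigma$ be an affine variety of pure dimension $s$, and let $\ell$ be a generic affine function. The Euler integral of $\Eu_\Sigma$ over $\Sigma\setminus\{\ell=0\}$ is $(-1)^s$ times the number of critical points of $\ell$ on $\Sigma_\reg$ \cite{STV}.
\item[(A3)] Let a line bundle $L$ on a smooth projective surface be $c$-very ample. A generic $\PP^c\subseteq|L|$ contains finitely many $c$-nodal curves, and all its other members are reduced and have cogenus less than $c$ \cite[Proposition 2.1]{KST}. The bundle $\cO_W(e)$ is $e$-very ample.
\end{itemize}

The following lemma adapts an argument of \cite{FGS}.

\begin{lemma}\label{lem:conductor}
Let $\cO$ be the local ring of a smooth surface, let $I\subsetneq\cO$ be an ideal of finite colength, and let $v\in I$ define a reduced curve. Every element of the conductor of $\cO/(v)$ is congruent modulo $I$ to $\sigma(v)$ for some $\sigma\in\operatorname{Hom}(I,\cO/I)$.
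\end{lemma}
\begin{proof}
By the Hilbert--Burch theorem, $I$ is generated by the maximal minors of an $(r-1)\times r$ matrix whose rows generate the relations among these minors. Append a row to obtain a square matrix $N$ with $\det N=v$. Then $N$ presents the ideal $\bar I=I/(v)$ of $\bar\cO=\cO/(v)$.

For any matrix $N'$, the first $r-1$ rows of $N+\varepsilon N'$ define a first order deformation of $I$. The deformed ideal contains
\[
\det(N+\varepsilon N')=v+\varepsilon\operatorname{tr}\bigl(\operatorname{adj}(N)N'\bigr).
\]
So every element of the ideal $\mathfrak a$ generated by the entries of $\operatorname{adj}(N)$ is congruent to some $\sigma(v)$.

A homomorphism $\psi:\bar I\to\bar\cO$ is given by a column $w$ with $Nw=vw'$, that is, $w=\operatorname{adj}(N)w'$. Hence $\psi(\bar I)\subseteq\mathfrak a\bar\cO$. Choose $b\in\bar I$ that generates the extension of $\bar I$ to the normalization. For $h$ in the conductor, multiplication by $h/b$ is a homomorphism $\bar I\to\bar\cO$ that sends $b$ to $h$. So $h\in\mathfrak a\bar\cO$.
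\end{proof}

\end{document}
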